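# Sharp Limits of Dropout Schedules for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that, once the dropout rate depends on the number of columns, minimizing the dropout criterion can learn the size of a matrix factorization from data. This work determines how far that proposal can be taken. We denoise an $n\times n$ matrix of unknown rank at most $R=o(n)$ in Gaussian noise, allowing any assignment of mask distributions to sizes. Up to a factor $1+o(1)$ and a bounded additive term, the least worst-case error per unit of rank is $4R$ for i.i.d. masks, $\frac87(15\pi/4)^{2/5}R^{7/5}n^{-2/5}$ for independent masks with unequal rates, and $16R^2/n$ for arbitrarily correlated masks. Thus no schedule for a common rate improves on the truncated SVD to leading order. Independent masks adapt precisely up to rank of order $n^{2/7}$, and correlated masks up to rank of order $n^{1/2}$. Below these thresholds, explicit schedules attain the minimax error, including its constant.

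## 1 Introduction

Dropout [1] trains a model while deleting a random subset of its units. In a factorization $X\approx UV^\top$, the units are the $d$ pairs of columns of $U$ and $V$, and each pair is retained with probability $\theta$.

Cavazza et al. [2] observed that a fixed $\theta$ exerts no control over $d$, because duplicating columns lowers the expected loss. Their remedy is to set
$$\theta(d)=\frac{\bar\theta}{d-(d-1)\bar\theta}\tag{1}$$
and to minimize over $U$, $V$ and $d$ jointly. They connect this problem with the squared nuclear norm and show experimentally that it recovers a noisy low-rank matrix.

Formula (1) is one choice among many. The rate could depend on $d$ differently, columns could have different rates, and their masks could be correlated. The goal of this work is to find the best recovery guarantee that any such choice can give.

**Paper contributions.** We compare the error of dropout with the minimax error for the true rank, which is unknown to the method.

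1. We determine the best worst-case error for i.i.d., independent and arbitrary masks, with exact leading constants. It stays bounded precisely when the largest rank to be handled is $O(1)$, $O(n^{2/7})$ and $O(n^{1/2})$, respectively.
2. We identify the obstruction. A schedule that can fit signals of rank $R$ must fit pure noise as well as a rank-$R$ truncated SVD does. The three classes differ in how thinly they can spread this fit.
3. We interpret (1) as a budget on the retain probabilities and solve the dropout problem in closed form for a family of budgets. Suitable budgets match the lower bounds and are asymptotically minimax below the thresholds.

**Paper outline.** Section 2 reviews earlier work, and Section 3 states the main theorem. Sections 4 and 5 give the lower bounds and the constructions, and Section 6 concludes. Proofs not given in the text are in the Supplementary Material.

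## 2 Related Work

The link between dropout and the squared nuclear norm was developed in [2, 3]. Mianjy et al. [4] prove that it is exact at every fixed size by equalizing the columns. Pal et al. [5] solve the problem for block masks and write down the regularizer on the factors for general masks. Independent masks with fixed unequal rates are treated in [6, §S4.2] through nuclear-norm tail bounds and the Schur–Horn theorem. Our Lemma 1 uses the same ingredients, and we do not claim it as new. Arora et al. [7] give generalization bounds for matrix completion. We know of no earlier error bound that is sharp over all schedules.

Our constructions borrow three ideas. Nested masks and their relation to PCA are due to Rippel et al. [8]. Minimizing over a retain probability to obtain a scalar penalty is the duality studied by LeJeune et al. [9]. Multiplying a residual by a complexity factor is a classical device for unknown variance, applied to rank selection by Giraud [10].

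Our benchmark comes from singular value shrinkage. Shabalin and Nobel [11] and Gavish and Donoho [12] find the optimal shrinker for fixed rank. In our normalization, its worst-case error per unit of rank is $2$, against $6$ for optimally tuned soft thresholding [12]. Soft thresholding is the form of estimator that (1) produces. Donoho and Gavish [13] study minimax risk when the rank grows.

## 3 Dropout Criterion and Schedules

A *mask law* $\nu$ of size $d$ is a distribution of $r\in\{0,1\}^d$ with $\theta_k=\mathbb E r_k\in(0,1]$. For $X\in\mathbb R^{n\times n}$ and $U,V\in\mathbb R^{n\times d}$, the dropout criterion is
$$L_\nu(U,V)=\mathbb E_r\|X-UD_rV^\top\|_F^2,\qquad D_r=\operatorname{diag}(r_k/\theta_k).$$
If the $r_k$ are independent, the variance computation of [2, Proposition 1] gives
$$L_\nu(U,V)=\|X-UV^\top\|_F^2+\sum_k\frac{1-\theta_k}{\theta_k}\|u_k\|^2\|v_k\|^2.\tag{2}$$

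A *schedule* is any nonempty set $\mathcal S$ of mask laws, of any sizes, chosen before seeing $X$. It is *independent* if each of its laws has independent coordinates, and *i.i.d.* if each law also has a common rate. Every function $\theta(d)$, including (1), defines an i.i.d. schedule. Put
$$L(X)=\inf_{\nu\in\mathcal S,\,U,\,V}L_\nu(U,V),\qquad \Gamma(X)=\|X\|_F^2-L(X).$$
We call $\Gamma$ the *gain*. A *solution* at $X$ is a limit of products $UV^\top$ along a minimizing sequence.

**Proposition 1.** *The function $\sqrt\Gamma$ is an orthogonally invariant norm, bounded by $\|\cdot\|_F$. Solutions exist, and every solution $Y$ satisfies $2Y\in\partial\Gamma(X)$ and*
$$\|X-Y\|_F^2\le L(X),\qquad \|Y\|_F^2\le\langle X,Y\rangle=\Gamma(X).\tag{3}$$

*Proof.* Write $\|X\|_F^2-L_\nu=2\langle X,UV^\top\rangle-Q$, where $Q=\mathbb E\|UD_rV^\top\|_F^2\ge\|UV^\top\|_F^2$. Optimizing the scale of $U$ gives
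$$\sqrt{\Gamma(X)}=\sup_{\nu,U,V:\,Q>0}|\langle X,UV^\top\rangle|/\sqrt Q .$$
This is an orthogonally invariant seminorm bounded by $\|X\|_F$. It is a norm because every rank-one product is available.

Jensen's inequality gives $\|X-UV^\top\|_F^2\le L_\nu$, which proves existence and the first part of (3). Each function $X'\mapsto2\langle X',UV^\top\rangle-Q$ is an affine minorant of $\Gamma$, and along a minimizing sequence these become tight at $X$. Hence $2Y\in\partial\Gamma(X)$. Since $\Gamma$ is homogeneous of degree two, $\langle X,Y\rangle=\Gamma(X)$. Expanding the first part of (3) gives the rest. ∎

Since $\Gamma$ is convex, for almost every $X$ the solution is unique and equals $\hat Y(X)=\frac12\nabla\Gamma(X)$.

Now let $X=M+W$, where $W$ has independent $N(0,1/n)$ entries. Because $\hat Y(\tau X)=\tau\hat Y(X)$, our statements rescale to every noise level, known or unknown. The *worst-case error per unit of rank* is
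$$\mathcal E(\mathcal S)=\max_{1\le s\le R}\ \sup_{\operatorname{rank}M\le s}\ \frac1s\,\mathbb E\|\hat Y(M+W)-M\|_F^2 .$$
For $R=o(n)$, the least value of this quantity over all estimators is $2+o(1)$. The same holds over scale-equivariant estimators, as the Supplementary Material shows.

Let $\mathcal E_{\rm iid}$, $\mathcal E_{\rm ind}$ and $\mathcal E_{\rm all}$ be the infima of $\mathcal E(\mathcal S)$ over i.i.d., independent and arbitrary schedules. The schedules may depend on $n$ and $R$. Define
$$\Delta_{\rm iid}=4R,\qquad \Delta_{\rm ind}=\frac{8R}{7}\Big(\frac{15\pi R}{4n}\Big)^{2/5},\qquad \Delta_{\rm all}=\frac{16R^2}{n}.$$

**Theorem 1.** *Let $n\to\infty$ with $1\le R=o(n)$, and let $c\in\{\mathrm{iid},\mathrm{ind},\mathrm{all}\}$.*

*(a) We have $(1-o(1))\Delta_c-4\ \le\ \mathcal E_c\ \le\ (1+o(1))(\Delta_c+32)$.*

*(b) If $\Delta_c\to0$, then $\mathcal E_c\to2$.*

In particular, $\mathcal E_{\rm ind}\to2$ for $R\ll n^{2/7}$, and $\mathcal E_{\rm ind}\sim\Delta_{\rm ind}\to\infty$ for $R\gg n^{2/7}$. For arbitrary masks, the same transition occurs at $n^{1/2}$.

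Below, $x_i$, $y_i$ and $w_i$ are the singular values of $X$, $Y$ and $W$ in nonincreasing order, and $\|\cdot\|_2$ is the spectral norm. We write $X[z]$ for the matrix obtained by replacing the vector $x$ with $z$ in a fixed SVD of $X$.

## 4 Connections with the Truncated SVD

Because $\sqrt\Gamma$ is a norm, the behavior of a schedule on strong signals constrains its behavior on all inputs.

**Proposition 2.** *If $\mathcal E(\mathcal S)<\infty$, then $\Gamma(X)\ge\sum_{i\le R}x_i^2$ for every $X$. Consequently, every solution has rank at least $\min(R,\operatorname{rank}X)$.*

A schedule with finite worst-case error therefore almost surely overestimates every rank below $R$. It can still be accurate if the superfluous components are small. The next result limits how small they can be.

**Proposition 3.** *Let $Y$ be a solution at $X\ne0$.*

*(a) For every schedule, $\|Y\|_F^2\ge\Gamma(X)^2/\|X\|_F^2$.*

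*(b) For an independent schedule, $\|Y\|_F^2\ge\sum_i(x_i-\mu)_+^2$ whenever $\sum_i(x_i-\mu)_+\le\Gamma(X)/x_1$.*

*(c) For an i.i.d. schedule and $R<n$, $\mathcal E(\mathcal S)\ge\mathbb E\sum_{i=3}^{R+1}w_i^2$.*

These inequalities explain the three rates. On pure noise the gain is at least about $4R$, and $\|W\|_F^2\approx n$, so (a) yields $16R^2/n$.

Part (b) says that independent masks cannot spread the fit more evenly than soft thresholding does. The noise spectrum has a square-root edge at $2$, so a threshold $2-\delta$ leaves a nuclear norm of order $n\delta^{5/2}$ and a squared Frobenius norm of order $n\delta^{7/2}$. Making the first of order $R$ makes the second of order $R^{7/5}n^{-2/5}$.

In (c), a strong rank-one signal forces an i.i.d. schedule to return a truncated SVD with at least $R$ components.

The argument for (c) uses arbitrarily strong signals, so it does not conflict with the experiments of [2] at a fixed signal strength. The other two obstructions already appear for signals comparable to the noise.

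**Proposition 4.** *There is an absolute constant $c_0>0$ such that the following holds for $1\le R=o(n)$ and large $n$. Suppose that a schedule satisfies $\mathbb E\|\hat Y(M+W)-M\|_F^2\le\frac14\|M\|_F^2$ for a single $M$ with $\|M\|_2\ge1$ and $\|M\|_F^2\ge R\|M\|_2^2$. Then $\mathbb E\|\hat Y(W)\|_F^2\ge c_0\Delta_{\rm all}$. If the schedule is independent, then $\mathbb E\|\hat Y(W)\|_F^2\ge c_0\Delta_{\rm ind}$.*

## 5 Matrix Dropout with a Budget on the Rates

Schedule (1) keeps $\sum_k\theta_k/(1-\theta_k)$ equal to $\bar\theta/(1-\bar\theta)$. It can thus be read as a fixed budget in which each column is charged its odds of being retained. We obtain better schedules by changing the charge.

Given $1<a<b<\infty$, call a continuous function $\zeta$ on $[0,\infty)$ a *profile* if it equals $\min(t,1)$ on $[0,a]$, is positive and nonincreasing on $[a,b)$, and vanishes on $[b,\infty)$. Put $h(t)=1-\zeta(t)/t$, with $h(0)=0$. Then $h$ vanishes on $[0,1]$, increases strictly on $[1,b]$, and equals $1$ afterwards. With $h^{-1}:[0,1]\to[1,b]$, define
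$$f(\theta)=\int_0^\theta h^{-1}(u)^2\,du,\qquad \eta_\mu(t)=t\,h(t/\mu)=t-\mu\zeta(t/\mu).$$
The charge $f$ is convex, with $f'\ge1$ and $f(1)<b^2$. The shrinker $\eta_\mu$ is nondecreasing.

For $K>0$, let $\mathcal S_{\rm ind}$ consist of all independent laws, of all sizes, with $\sum_kf(\theta_k)\le K$.

**Proposition 5.** *If $\mu>0$ satisfies $\sum_if(h(x_i/\mu))=K$, then $X[\eta_\mu(x)]$ is a solution for $\mathcal S_{\rm ind}$. It is attained with one column for each $x_i>\mu$, retained with probability $h(x_i/\mu)$.*

**Remark 1.** The proof also applies when $a=1$ and $b=\infty$. The choice $\zeta(t)=\min(t,1)$ gives $f(\theta)=\theta/(1-\theta)$ and recovers the soft thresholding of [2]. The choice $\zeta_*(t)=t-\sqrt{(t^2-1)_+}$ gives $f(\theta)=\operatorname{artanh}\theta$ and $\eta_\mu(t)=\sqrt{(t^2-\mu^2)_+}$, which at $\mu=2$ is the optimal shrinker of [12]. We take $a>1$ so that noise is soft-thresholded, and $b<\infty$ so that strong components have bounded cost.

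To pass $n^{2/7}$, we spread the unused budget over all directions. For every nonincreasing $q\in[0,1]^n$ with $\sum_if(q_i)\le K$, define
$$1-\theta_i=(1-q_i)\exp\Big(-\frac{4a^2}{n}\Big[K-\sum_jf(q_j)\Big]\Big).\tag{4}$$
Set $r_i=\mathbf 1\{T\le\theta_i\}$ for a single uniform $T\in[0,1]$, omitting columns with $\theta_i=0$. Let $\mathcal S_{\rm all}$ consist of these nested laws.

**Proposition 6.** *Fix a profile, let $1\le R=o(n)$ and $K=b^2R$, and let $c\in\{\mathrm{ind},\mathrm{all}\}$. With probability at least $1-n^{-10}$ for large $n$, the following holds uniformly over $\operatorname{rank}M\le s\le R$. The schedule $\mathcal S_c$ has a solution $X[y]$ such that, for some $\mu\in[2-o(1),\,2a+o(1)]$,*
$$0\le x_i-y_i\le\mu,\qquad \max_i|y_i-\eta_\mu(x_i)|=o(1),\qquad \sum_{i>s}y_i^2\le(b^8+o(1))\Delta_c.\tag{5}$$

The criterion thus locates the edge of the noise spectrum by itself. Taking $b$ close to $1$ gives the upper bounds for these two classes in Theorem 1(a). Taking $\zeta$ close to $\zeta_*$ gives Theorem 1(b).

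## 6 Conclusions

Minimizing the dropout criterion over sizes can adapt optimally to an unknown rank, within a range set by the dependence among the masks. Unequal rates extend this range from bounded rank to order $n^{2/7}$, and correlations extend it to order $n^{1/2}$. No schedule goes further.

These results concern global minimizers for square matrices in Gaussian noise. They do not cover cross-validation or additive penalties on the rates. When $\Delta_c$ has constant order, Theorem 1 determines $\mathcal E_c$ only up to a constant factor.

## Supplementary Material

### Preliminaries

We use three standard facts [14]. Orthogonally invariant norms are monotone in the singular values. The truncated SVD is a best low-rank approximation in each such norm. Finally, $\|X-Y\|_F\ge\|x-y\|$.

If $\operatorname{rank}M\le s$, Weyl's inequalities give
$$x_{i+s}\le w_i,\qquad w_{i+s}\le x_i.\tag{6}$$
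We write $\alpha\prec y$ for majorization, padding vectors with zeros as needed.

**Lemma 1.** *(i) If $\alpha\in\mathbb R_+^d$ and $\alpha\prec y$, then $Y=UV^\top$ for factors with $d$ columns and $\|u_k\|\|v_k\|=\alpha_k$.*

*(ii) If $Y=UV^\top$ with $d$ columns, there is $\alpha\in\mathbb R_+^d$ with $\alpha\prec y$ and $\alpha_k\le\|u_k\|\|v_k\|$.*

*Proof.* (i) Majorization forces $\rho=\operatorname{rank}Y\le d$. Let $Y=A\Sigma B^\top$ be a compact SVD. By the Schur–Horn theorem, there is a $\rho\times d$ matrix $O$ with orthonormal rows such that $O^\top\Sigma O$ has diagonal $\alpha$. Take $U=A\Sigma^{1/2}O$ and $V=B\Sigma^{1/2}O$.

(ii) Sort $\beta_k=\|u_k\|\|v_k\|$ in nonincreasing order. For $j\ge0$,
$$\sum_{i>j}y_i\le\Big\|Y-\sum_{k\le j}u_kv_k^\top\Big\|_\star\le\sum_{k>j}\beta_k .$$
Choose $t\ge0$ so that $\alpha_k=\min(\beta_k,t)$ has the same sum as $y$, and let $p=\#\{k:\beta_k>t\}$. For $j\ge p$, the display gives $\sum_{k\le j}\alpha_k\le\sum_{i\le j}y_i$. For $j<p$, it follows that $\sum_{k\le j}\alpha_k=jt\le\frac jp\sum_{i\le p}y_i\le\sum_{i\le j}y_i$. ∎

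Put $\eta_*(t)=\sqrt{(t^2-4)_+}$ and $\delta(K)=(15\pi K/(4n))^{2/5}$, so that $\Delta_{\rm ind}=\frac87R\,\delta(R)$.

**Lemma 2.** *For large $n$, there are events $G_n$ of probability at least $1-n^{-10}$ on which the following estimates hold uniformly.*

*(i) $\|W\|_F^2=(1+o(1))n$, $\;w_{\lceil n/2\rceil}\ge\frac12$, and $w_i=2+o(1)$ for $i=o(n)$.*

*(ii) For fixed $t_0>2$, uniformly in $t\ge t_0$,*
$$\frac1n\sum_j\frac{t^2}{t^2-w_j^2}=\frac{t(t-\eta_*(t))}{2}+o(1).$$

*(iii) If $K=o(n)$ is bounded away from zero and $\delta=\delta(K)$, then*
$$\sum_i(w_i-2+\delta)_+=(2+o(1))K,\qquad \sum_i(w_i-2+\delta)_+^2=\big(\tfrac87+o(1)\big)K\delta .$$

*Proof.* Let $\varrho(u)=\frac1\pi\sqrt{4-u^2}$ on $[0,2]$, and define $g_i$ by $\int_{g_i}^2\varrho=i/n$. Eigenvalue rigidity [15, Theorem 2.10] and a union bound give the following. For fixed $\omega>0$ and large $n$, with probability at least $1-n^{-11}$,
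$$|w_i^2-g_i^2|\le n^{-3/5}\quad\text{for all } i\le(1-\omega)n .$$
Let $\omega\to0$ sufficiently slowly, and intersect this event with $\big|\|W\|_F^2-n\big|\le\sqrt n$. By chi-square concentration, the resulting event $G_n$ has the required probability. Part (i) follows, using $\varrho\le2/\pi$ for the median.

On $G_n$, the empirical law of the $w_j$ converges to $\varrho$. The functions $u\mapsto t^2/(t^2-u^2)$ with $t\ge t_0$ are uniformly bounded and Lipschitz near $[0,2]$. Their integrals against $\varrho$ equal $t(t-\eta_*(t))/2$, by the Stieltjes transform of the semicircle law. This proves (ii).

For (iii), we have $\delta\to0$ and $\delta\gtrsim n^{-2/5}$. Comparing a monotone sum with an integral gives, for $p=1,2$,
$$\sum_i(g_i-2+\delta)_+^p=(1+o(1))\frac{2n}{\pi}\int_0^\delta(\delta-u)^p\sqrt u\,du+O(\delta^p).$$
The integrals are $\frac4{15}\delta^{5/2}$ and $\frac{16}{105}\delta^{7/2}$. The last term is negligible because $n\delta^{3/2}\to\infty$. By rigidity, the sums for $w_i$ lie between the sums for $g_i$ at $\delta\pm n^{-3/5}=(1+o(1))\delta$. Substituting $n\delta^{5/2}=15\pi K/4$ finishes the proof. ∎

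### Proofs from Section 4: Connections with the Truncated SVD

**Proof of Proposition 2.** Fix $M$ of rank at most $R$. Finite worst-case error and Proposition 1 give a constant $C$ such that, for all $t>0$,
$$t\|M\|_F-C\le\mathbb E\|\hat Y(tM+W)\|_F\le t\sqrt{\Gamma(M)}+\mathbb E\|W\|_F .$$
Hence $\Gamma(M)=\|M\|_F^2$. Apply this to the rank-$R$ truncation of $X$ and use the monotonicity of $\sqrt\Gamma$ to get the first claim. By (3), a solution then satisfies $\|X-Y\|_F^2\le\sum_{i>R}x_i^2$, which gives the rank bound. ∎

**Proof of Proposition 3.** Part (a) follows from $\langle X,Y\rangle=\Gamma(X)$ and the Cauchy–Schwarz inequality.

(b) We first show that
$$y_i-y_j\ge x_i-x_j\qquad\text{whenever } i<j \text{ and } y_j>0.\tag{7}$$
Take a minimizing sequence with products $Y^{(l)}\to Y$, and fix $0<t<y_j$. For large $l$, the vector $y'=y^{(l)}+t(e_i-e_j)$ is nonnegative and majorizes $y^{(l)}$. By Lemma 1, $X[y']$ has a factorization of the same size whose penalty in (2), under the same law, is no larger. The criterion at this factorization is at least $L(X)$. Passing to the limit gives
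$$\|x-y-t(e_i-e_j)\|^2\ge\|X-Y\|_F^2\ge\|x-y\|^2 .$$
Letting $t\downarrow0$ proves (7).

Set $z_i=(x_i-\mu)_+$. By (3), $\sum_iy_i\ge\Gamma(X)/x_1\ge\sum_iz_i$. If $y_j>z_j$ and $i<j$, then (7) gives $y_i>z_j+x_i-x_j\ge z_i$. The indices with $y_i>z_i$ therefore form an initial segment. Since $y+z$ is nonincreasing, some $\lambda\ge0$ satisfies $(y_i-z_i)(y_i+z_i-\lambda)\ge0$ for all $i$. Summing gives
$$\sum_i(y_i^2-z_i^2)\ge\lambda\sum_i(y_i-z_i)\ge0 .$$

(c) Assume $\mathcal E(\mathcal S)<\infty$. For an i.i.d. law of size $d$, the least penalty of a matrix $Y$ of rank at most $d$ is $\frac{1-\theta}{d\theta}\|Y\|_\star^2$, by Lemma 1 (see also [4]). Let $\phi_j\in[0,\infty]$ be the infimum of these coefficients over the laws in $\mathcal S$ of size at least $j$. Then $L(X)$ is the infimum of
$$F(Y)=\|X-Y\|_F^2+\phi_{\operatorname{rank}Y}\|Y\|_\star^2 .$$
Since $\phi_j$ is nondecreasing, $F$ is lower semicontinuous, so every solution minimizes $F$.

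By Proposition 2, $L$ vanishes on matrices of rank $R$. Hence $\phi_R=0$. Let $D\ge R$ be the largest $j\le n$ with $\phi_j=0$.

Fix $W$ and a rank-one matrix $M$, and let $X=tM+W$. Every solution has $F(Y)\le F(tM)=\|W\|_F^2$. Thus $\|Y\|_\star\to\infty$ as $t\to\infty$, and the same bound then forces $\operatorname{rank}Y\le D$. For large $t$, therefore, $Y$ is a best rank-$D$ approximation of $X$. By (6),
$$\|Y-tM\|_F^2\ge\sum_{i=2}^Rx_i^2\ge\sum_{i=3}^{R+1}w_i^2 .$$
Fatou's lemma completes the proof. ∎

**Proof of Proposition 4.** Let $N=\sqrt\Gamma$. For large $n$ we have $\mathbb Ew_1\le3$. The hypothesis and (3) give
$$\tfrac12\|M\|_F\le\mathbb E\,N(M+W)\le(\|M\|_2+3)N(I)\le4\|M\|_2N(I).$$
Thus $N(I)\ge\sqrt R/8$. A projection of rank $\lceil n/2\rceil$ has $N$-norm at least $N(I)/2$. On $G_n$, it follows that $N(W)\ge N(I)/4$, so $\Gamma(W)\ge R/1024$. Proposition 3(a) gives the first claim. Proposition 3(b) with $\mu=2-\delta(R/5000)$, together with Lemma 2(iii), gives the second. ∎

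**Lower bounds in Theorem 1.** Consider any schedule with finite worst-case error. At $M=0$, Proposition 2 gives $\Gamma(W)\ge(4-o(1))R$ on $G_n$.

- For arbitrary masks, Proposition 3(a) gives $\mathcal E(\mathcal S)\ge(1-o(1))\Delta_{\rm all}$.
- For independent masks, fix $\epsilon\in(0,1)$. By Lemma 2(iii), Proposition 3(b) applies with $\mu=2-\delta((1-\epsilon)R)$. It gives $\mathcal E(\mathcal S)\ge((1-\epsilon)^{7/5}-o(1))\Delta_{\rm ind}$, and $\epsilon$ is arbitrary.
- For i.i.d. masks, Proposition 3(c) gives $\mathcal E(\mathcal S)\ge(4-o(1))(R-1)$.

These estimates are uniform over schedules, so they prove the lower bounds in (a).

For (b), we recall why every estimator has worst-case error at least $2-1/n$ on rank-one matrices. Fix $n$ and take $X=\sqrt m\,M+W$. Then $X/\sqrt m$ is distributed as the mean of $m$ independent copies of $M+W$. Rank-one matrices form a smooth manifold of dimension $2n-1$. As $m\to\infty$, the local asymptotic minimax theorem [16, Theorem 8.11] bounds the worst-case error below by the trace of the Cramér–Rao matrix. That matrix is $1/n$ times the projection onto the tangent space, so its trace is $2-1/n$. ∎

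### Proofs from Section 5: Matrix Dropout with a Budget on the Rates

**Proof of Proposition 5.** For $z\ge0$, define
$$\psi(z)=\inf_{0<\theta\le1}\Big[\frac{1-\theta}{\theta}z^2+\mu^2f(\theta)\Big].$$
Then $\psi\ge0=\psi(0)$. For $z>0$, write $z=\eta_\mu(t)$ with $t>\mu$. The bracket is strictly convex in $\theta$, with derivative $-z^2/\theta^2+\mu^2h^{-1}(\theta)^2$. Its minimizer is therefore $\theta=h(t/\mu)$, including in the boundary case $t\ge b\mu$. The envelope theorem gives
$$\psi'(z)=2z\frac{1-\theta}{\theta}=2\mu\zeta(t/\mu).$$
This is nonnegative and nonincreasing in $z$. Hence $\psi$ is nondecreasing and concave on $[0,\infty)$.

Take any $\nu\in\mathcal S_{\rm ind}$ and $Y=UV^\top$. Lemma 1(ii) and concavity give $\sum_k\psi(\|u_k\|\|v_k\|)\ge\sum_i\psi(y_i)$. By (2) and the budget,
$$L_\nu(U,V)+\mu^2K\ge\sum_i\big[(x_i-y_i)^2+\psi(y_i)\big]\ge\sum_i\min_{0\le\theta\le1}\big[(1-\theta)x_i^2+\mu^2f(\theta)\big].$$
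The last step uses $\min_z\big[(x_i-z)^2+\frac{1-\theta}{\theta}z^2\big]=(1-\theta)x_i^2$, attained at $z=\theta x_i$.

The $i$th minimum over $\theta$ is attained at $\theta_i=h(x_i/\mu)$. These rates use exactly the budget $K$. Taking $u_iv_i^\top$ to be $\theta_i$ times the $i$th SVD component of $X$ gives equality throughout. ∎

**Proof of Proposition 6.** We work on $G_n$, with $n$ large.

*Independent masks.* The function $\Phi(\mu)=\sum_if(h(x_i/\mu))$ is continuous and nonincreasing. By (6), $\Phi(w_1)\le sf(1)<K$.

Let $\mu_0=2-\delta(bK)$. Since $w_1/\mu_0\le a$, we have $h(w_i/\mu_0)\ge(w_i-\mu_0)_+/w_1$. Using $f(\theta)\ge\theta$, (6) and Lemma 2(iii),
$$\Phi(\mu_0)\ge\frac1{w_1}\Big[\sum_i(w_i-\mu_0)_+-R\,(w_1-\mu_0)_+\Big]=(b+o(1))K>K .$$
So $\Phi(\mu)=K$ for some $\mu\in(\mu_0,w_1)$, and $\mu=2+o(1)$. Proposition 5 gives a solution with $y_i=\eta_\mu(x_i)$, which satisfies the first two parts of (5). For the third,
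$$\sum_{i>s}y_i^2\le\sum_i\eta_\mu(w_i)^2\le\sum_i(w_i-\mu_0)_+^2=(b^{21/5}+o(1))\Delta_{\rm ind}.$$

*Nested masks.* Under a nested law, the number $J$ of retained columns satisfies $\mathbb P(J\ge i)=\theta_i$. The retained product has rank at most $J$, so
$$L_\nu(U,V)\ge\mathbb E\sum_{i>J}x_i^2=\sum_i(1-\theta_i)x_i^2 .$$
Equality holds when $u_iv_i^\top$ is $\theta_i$ times the $i$th SVD component, and then $y_i=\theta_ix_i$. By (4), it remains to minimize
$$\log H(q)+\frac{4a^2}{n}\sum_if(q_i),\qquad H(q)=\sum_i(1-q_i)x_i^2 .$$
We minimize over all $q\in[0,1]^n$ within the budget, and check the ordering afterwards.

Every such $q$ has $\sum_iq_i\le K$. Hence (6) gives
$$H(q)\ge\|W\|_F^2-(\lceil K\rceil+R)w_1^2=(1-o(1))n .$$
Let $q$ be a minimizer. Comparison with the indicator vector of $\{1,\dots,s\}$ gives $H(q)\le e^{4a^2K/n}\|W\|_F^2=(1+o(1))n$. Therefore
$$\mu:=2a\sqrt{H(q)/n}=2a+o(1)>w_1\ge x_{s+1}.$$

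The partial derivative of the objective in $q_i$ is $(\mu^2f'(q_i)-x_i^2)/H(q)$. It is positive for $i>s$. Lowering a coordinate preserves the budget constraint, so $q_i=0$ for $i>s$. The constraint is then inactive, since $sf(1)<K$. The first-order conditions now give $q_i=h(x_i/\mu)$ for all $i$. In particular, $q$ is nonincreasing and defines a law in $\mathcal S_{\rm all}$.

Write the exponential factor in (4) as $1-p$, so that $0\le p\le4a^2K/n$. Then
$$x_i-y_i=(1-p)\big(x_i-\eta_\mu(x_i)\big),$$
which proves the first two parts of (5). For $i>s$ we have $y_i=px_i$, so
$$\sum_{i>s}y_i^2\le p^2\|W\|_F^2\le(a^4b^4+o(1))\Delta_{\rm all}.\qquad∎$$

**Upper bounds in Theorem 1(a).** Let $\mathcal S_{\rm iid}$ consist of the single law that always retains $R$ columns. Its solution is the truncated SVD.

Let $\operatorname{rank}M\le s\le R$. Each of the three schedules has a law that always retains at least $s$ columns. Hence $L(X)\le\|W\|_F^2$, and (3) gives $\|\hat Y-M\|_F\le2\|W\|_F$. By the Cauchy–Schwarz inequality, the complement of $G_n$ contributes $o(1)$ to the expected squared error, uniformly in $M$.

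On $G_n$, the solution $X[y]$ described above equals $\hat Y$ almost surely, by uniqueness. The matrix $\hat Y-M$ is within squared Frobenius distance $\sum_{i>s}y_i^2$ of a matrix of rank at most $2s$. Separating its $2s$ largest singular values gives
$$\|\hat Y-M\|_F^2\le2s\big(w_1+\|X-\hat Y\|_2\big)^2+\sum_{i>s}y_i^2 .$$
For the truncated SVD, (6) bounds the right side by $(8s+R)w_1^2$, which proves the i.i.d. case. For the other two schedules, (5) bounds it by $(32b^2+o(1))s+(b^8+o(1))\Delta_c$. Thus $\limsup\mathcal E_c/(\Delta_c+32)\le b^8$, and we let $b\downarrow1$. ∎

Part (b) needs the constant $2$ of [12] uniformly over growing ranks and unbounded signals. We give a short proof.

**Lemma 3.** *Fix a smooth Lipschitz function $\eta$ with $0\le\eta(t)\le t$ that vanishes on a neighborhood of $[0,2]$ and satisfies $\|\eta-\eta_*\|_\infty\le\epsilon$. Let $Z=X[\eta(x)]$. Uniformly over $1\le s\le R=o(n)$ and $\operatorname{rank}M\le s$,*
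$$\mathbb E\|Z-M\|_F^2\le(2+\epsilon^2+o(1))s .$$

*Proof.* Write $\eta_i=\eta(x_i)$. Stein's formula for spectral estimators [17] reads
$$\mathbb E\|Z-M\|_F^2=\mathbb E\Big[\sum_i(x_i-\eta_i)^2-n+\frac2n\operatorname{div}Z\Big],$$
where
$$\operatorname{div}Z=\sum_i\eta'(x_i)+2\sum_{i<j}\frac{x_i\eta_i-x_j\eta_j}{x_i^2-x_j^2}.$$
Each derivative and each quotient is bounded by the Lipschitz constant of $\eta$. The complement of $G_n$ therefore contributes $o(1)$ to the divergence term.

On $G_n$, the terms whose indices all exceed $s$ vanish by (6). Those whose indices are all at most $s$ total $O(s^2)$. For $i\le s<j$ with $\eta_i>0$, use $x_j\le w_{j-s}$ and Lemma 2(ii). This gives
$$\frac2n\,\mathbb E\operatorname{div}Z\le\mathbb E\sum_{i\le s}2\eta_i\big(x_i-\eta_*(x_i)\big)+o(s).$$
For every $t\ge0$,
$$(t-\eta(t))^2+2\eta(t)(t-\eta_*(t))=t^2-\eta_*(t)^2+(\eta(t)-\eta_*(t))^2\le4+\epsilon^2 .$$
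Consequently,
$$\mathbb E\|Z-M\|_F^2\le(4+\epsilon^2)s+\mathbb E\sum_{i>s}x_i^2-n+o(s).$$

Rotate so that the last $n-s$ rows of $M$ vanish, and project the rows of $X$ onto the span of its first $s$ rows. The other rows are pure noise, independent of that span. This rank-$s$ approximation shows that
$$\mathbb E\sum_{i>s}x_i^2\le\frac{(n-s)^2}{n}=n-2s+o(s),$$
which completes the proof. ∎

**Upper bound in Theorem 1(b).** Here $c\ne\mathrm{iid}$. Fix $\epsilon>0$ and a function $\eta$ as in Lemma 3.

The function $\zeta_*$ is continuous, equals $t$ on $[0,1]$, and decreases to zero on $[1,\infty)$. It is therefore a uniform limit of profiles with $a\downarrow1$. Also, $t-\mu\zeta_*(t/\mu)\to\eta_*(t)$ uniformly in $t$ as $\mu\to2$. We can thus fix a profile such that $\|\eta_\mu-\eta_*\|_\infty\le\epsilon$ for all $\mu\in[2/a,\,2a^2]$.

Use $\mathcal S_c$ with this profile and $K=b^2R$. On $G_n$ we have $\eta(x_i)=0$ for $i>s$. Since $\Delta_c\to0$, (5) gives, for large $n$,
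$$\|\hat Y-Z\|_F^2\le s(2\epsilon+o(1))^2+(b^8+o(1))\Delta_c\le9\epsilon^2s .$$
The complement of $G_n$ is negligible, as in part (a). Lemma 3 and Minkowski's inequality yield
$$\limsup\mathcal E_c\le\big(\sqrt{2+\epsilon^2}+3\epsilon\big)^2 .$$
Letting $\epsilon\downarrow0$ completes the proof of Theorem 1. ∎

**Remark 2.** Lemma 3 also shows that, outside the dropout class, the value $2+o(1)$ is attainable for every $R=o(n)$. The noise level need not be known. Following [12], estimate it from the median singular value by $\hat\tau=x_{\lceil n/2\rceil}/g_{\lceil n/2\rceil}$. By (6) and rigidity, $\hat\tau=1+o(1)$ on $G_n$, and $\hat\tau=O(w_1)$ always. The scale-equivariant estimator $X[\hat\tau\,\eta(x/\hat\tau)]$ is then within $3\epsilon\sqrt s$ of $Z$ on $G_n$ and has squared error $O(nw_1^2)$ elsewhere. The thresholds in Theorem 1 therefore come from the dropout criterion itself.
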